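# ON THE CELLS OF A BAYESIAN NONPARAMETRIC DENSITY ESTIMATE: CRITICAL ORDERS OF THE PRIOR MASS

Claude

*Autonomous unpublished manuscript*

The Bayes estimator of a density under a Dirichlet mixture of normal location kernels on $\mathbb R^d$ is an average over partitions of the sample. For $n$ observations from a finite mixture of these kernels, we find how large the total mass of the index measure must be to break up the large cells. The critical order is $n^{1/3}$ on the line, $n/(\log n)^2$ in the plane, and $n$ in higher dimensions. For $d\le2$ the limiting cell sizes at the critical order are given. We assume that the normalized index measure has a positive continuous density and a finite second moment, and that the mass grows faster than $(\log n)^{d+1}$. For several components in dimension $d\ge2$, a nonsingularity condition is also assumed.

*AMS subject classifications.* Primary 62G20; secondary 62F15, 60C05.

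*Key words and phrases.* Dirichlet mixture, random partition, condensation, stable bridge.

## 1. Introduction and summary.

Lo (1984) wrote the Bayes estimator of a density under a Dirichlet mixture prior as a weighted average over partitions $\mathbf P$ of the sample. He closed by suggesting that the index measure $\alpha$ be allowed to vary. For a fixed sample, his weights $W(\mathbf P)$ settle on a single cell as the total mass $\theta$ of $\alpha$ tends to zero, and on singletons as $\theta\to\infty$ (compare Ferguson, 1983). We ask where, between these extremes, the cells break up. If the sample consists of a few normal groups, how large may $\theta$ be before $W$ stops producing one large cell for each group? The large sample results known to us take $\theta$ fixed, decreasing, or drawn from a fixed prior (see Remark 3.1).

The answer depends on the dimension. Let the sample come from a mixture of $k$ normal kernels on $\mathbb R^d$ with weights $p_j$. Let $\alpha/\theta$ be fixed, with a positive continuous density and a finite second moment, and let $(\log n)^{d+1}\ll\theta\ll n$. We need certain matrices to be nonsingular. This is proved when $d=1$ or $k=1$, and assumed otherwise.

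- On the line the transition occurs at $\theta\sim tn^{1/3}$. There the components break up independently, each into the jumps of a stable bridge of index $1/2$.
- In the plane it occurs at $\theta\sim tn/(\log n)^2$. The $j$th component keeps one large cell, of relative size $(p_j-c_j\sqrt t)_+$ for a constant $c_j>0$. This cell disappears at a finite value of $t$.
- For $d\ge3$ the large cells keep their full sizes throughout the range. They disappear when $\theta/n\to\infty$.

Section 2 describes the posterior distribution and expands the Bayes estimator, whose leading error term shows no sign of these transitions. Section 3 obtains the cell sizes and gives an example.

## 2. Prior and posterior distributions.

Let $K_u(x)=K(x,u)$ be the $N(u,I)$ density on $\mathbb R^d$, and put $f(x\mid G)=\int K(x,u)G(du)$. The prior for $G$ is Dirichlet with index $\alpha=\theta H$. Here $H$ is a fixed probability with a positive continuous density $h$ and a finite second moment. If $\mathbf P$ has cells $C_i$ of sizes $e_i$, Lo's weight is

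$$W(\mathbf P)\propto\prod_i\Big\{(e_i-1)!\int\prod_{l\in C_i}K(X_l,u)\,\alpha(du)\Big\}.$$

The Bayes estimator is $\hat f=E^{\mathbf X}f(\cdot\mid G)$, where $E^{\mathbf X}$ denotes posterior expectation.

The observations $X_1,\dots,X_n$ are independent with density $f_0=\sum_{j=1}^kp_jK_{\mu_j}$, where the $p_j$ are positive and the $\mu_j$ are distinct. Unless the contrary is stated, $\theta=\theta_n$ satisfies

$$\theta/(\log n)^{d+1}\to\infty,\qquad \varepsilon=(\theta/n)^{1/2}\to0. \tag{2.1}$$

We write $F_0$ and $F_n$ for integration against $f_0$ and the empirical distribution. Norms and inner products without subscript are those of $L^2(F_0)$. The constants $c,C$ may change from line to line.

It is convenient not to normalize $G$. For $V\ge0$ with $\int|\log V|\,dH<\infty$, let $Q_V$ be the law of $\gamma=\sum s\delta_u$, where the atoms $(s,u)$ form a Poisson process with intensity $\theta s^{-1}e^{-nV(u)s}ds\,H(du)$. Write $|\gamma|$ for the total mass and set $\mathscr M(d\gamma)=e^{n|\gamma|}Q_1(d\gamma)$. The exponential formula and the Mecke formula for Poisson processes (Last and Penrose, 2017) give, for $F\ge0$,

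$$e^{-n\int Vd\gamma}\,\mathscr M(d\gamma)=e^{-\theta\int\log V\,dH}\,Q_V(d\gamma), \tag{2.2}$$

$$\int\sum_{(s,u)\in\gamma}F(\gamma-s\delta_u,s,u)\,\mathscr M(d\gamma)=\iiint F(\gamma,s,u)\,\frac{\theta\,ds}{s}H(du)\,\mathscr M(d\gamma). \tag{2.3}$$

With each $\gamma$ we associate

$$\lambda=\int K_u\,\gamma(du),\qquad g=\lambda/f_0-1,\qquad q=2(\sqrt{1+g}-1),$$

$$\ell(\gamma)=nF_n\log(1+g)-n(|\gamma|-1).$$

Let $\Pi$ be the probability proportional to $e^{\ell}\mathscr M$. Under $Q_1$, the measure $G=\gamma/|\gamma|$ has the Dirichlet prior and is independent of $|\gamma|$. Also $d\Pi/dQ_1\propto|\gamma|^n\prod f(X_i\mid G)$. Hence, under $\Pi$, $G$ has the posterior distribution and $n|\gamma|$ is an independent gamma$(n+\theta)$ variable. We use $E^{\mathbf X}$ for $\Pi$ as well, and $E$ for expectation over both the sample and $\gamma$.

The first lemma compares a pair of atoms with the single atom obtained by merging them at their center of mass.

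**LEMMA 1.** *For an atom $(S,z)$ of $\gamma$, $0<s<S$ and $y\in\mathbb R^d$, put*

$$s'=S-s,\quad u=z+s'y/S,\quad u'=z-sy/S,\quad \gamma^*=\gamma-S\delta_z+s\delta_u+s'\delta_{u'}.$$

*Then, for $F\ge0$, with the first sum over ordered pairs of distinct atoms,*

$$\begin{aligned}&E^{\mathbf X}\sum ss'F(\gamma-s\delta_u-s'\delta_{u'},s,u,s',u')\\&\quad=\theta E^{\mathbf X}\sum_{(S,z)\in\gamma}S\int_0^S\!\!\int F(\gamma-S\delta_z,s,u,s',u')\frac{h(u)h(u')}{h(z)}e^{\ell(\gamma^*)-\ell(\gamma)}dy\,ds.\end{aligned}\tag{2.4}$$

**PROOF.** Apply (2.3) twice on the left and once on the right. The map from $(s,u,s',u')$ to $(S,z,s,y)$ has Jacobian of modulus one. □

The constants in our results come from a concave maximization problem. For $v\in L^2(F_0)$ put $\psi_v(u)=\int vK_u\,dx=\langle v,K_u/f_0\rangle$. We have $1\le\|K_u/f_0\|\le Ce^{|u|^2}$. Convergence of $v$ in $L^2(F_0)$ implies locally uniform convergence of $\psi_v$ and its derivatives.

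Let $T$ be the span of the functions $K_u/f_0$ and their first derivatives in $u$, taken at $u=\mu_1,\dots,\mu_k$. Thus $v\perp T$ means that $\psi_v$ and its gradient vanish at every $\mu_j$. Define

$$\mathscr C=\{v\perp T:\psi_v\ge0\},\qquad \Phi(v)=\int\log\psi_v\,dH-\tfrac12\|v\|^2 .$$

Let $r_u$ be the projection of $K_u/f_0$ on $T^\perp$. Call a positive function $m$ *regular* if $m(u)e^{|u|^2}$ is bounded and $\int|\log m|\,dH<\infty$. For such $m$ put

$$y_m=\int r_u\,m(u)H(du),\qquad J(m)=\tfrac12\|y_m\|^2-\int\log m\,dH.$$

**LEMMA 2.**

(a) *$\Phi$ has a unique maximizer $w$ on $\mathscr C$. Moreover $\|w\|=1$ and $\inf J=1+\Phi(w)$ is finite.*

(b) *For every $\eta>0$ there is a bounded $v\in\mathscr C$ with $\|v-w\|<\eta$ and $\Phi(v)>\Phi(w)-\eta$.*

(c) *Let $A_j$ be the Hessian of $\psi=\psi_w$ at $\mu_j$. If $d=1$ or $k=1$, every $A_j$ is positive definite.*

**PROOF.** Put $\rho(u)=1\wedge\min_j|u-\mu_j|^2$. Let $\chi$ be the characteristic function of the uniform law on the unit ball. The function $\prod_j\{1-\chi(u-\mu_j)\}$ is the Fourier transform of a measure with compact support, so it equals $\psi_v$ for a bounded $v$. Multiplying by a constant gives a bounded $v_0\in\mathscr C$ with $\psi_{v_0}\ge2\rho$. In particular $\Phi(v_0)>-\infty$.

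(a) For $v\in\mathscr C$,

$$J(m)\ge\langle v,y_m\rangle-\tfrac12\|v\|^2-\int\log m\,dH=\int(\psi_vm-\log m)\,dH-\tfrac12\|v\|^2\ge1+\Phi(v).$$

Thus $J_*=\inf J$ is finite. Along a minimizing sequence $m_i$, the parallelogram law shows that $y_{m_i}$ converges to some $w\perp T$.

Start from $J((1-\tau)m_i+\tau m)\ge J_*$, use the concavity of the logarithm, let $i\to\infty$, and differentiate at $\tau=0$. This gives

$$\int(\psi_wm-\log m)\,dH\ge J_*+\tfrac12\|w\|^2$$

for every regular $m$. The left side would be unbounded below if $\psi_w$ were negative somewhere, so $w\in\mathscr C$. Taking $m=(\psi_w+\delta e^{|u|^2})^{-1}$ and $\delta\downarrow0$ gives $1+\Phi(w)\ge J_*$. Hence $w$ is a maximizer, and it is unique by strict concavity. Maximizing over the positive multiples of $w$ shows that $\|w\|=1$.

(b) Replace $w$ by zero on $\{w<-M\}\cup\{w<0,|x|>M\}$ and call the result $w'$. Then $\psi_{w'}\ge\psi\ge0$. As $N\to\infty$, $\psi_{w'\wedge N}\to\psi_{w'}$ locally uniformly. These functions have a common lower bound that vanishes at infinity, because the negative part of $w'$ is bounded and has compact support.

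We can therefore choose bounded $v_i\to w$ with $\inf\psi_{v_i}\ge-o(1)$. After a correction tending to zero in a fixed finite dimensional space of bounded functions, we may also suppose that $v_i\perp T$. Taylor's formula for $\psi_{v_i}-\psi$ at the $\mu_j$ then improves the bound to $\psi_{v_i}\ge-o(1)\rho$.

For fixed $\delta>0$ and large $i$, the function $v=v_i+\delta v_0$ satisfies $\psi_v\ge\delta\rho$. Fatou's lemma gives $\liminf_i\int\log\psi_v\,dH\ge\int\log\psi\,dH$. Take $\delta$ small and then $i$ large.

(c) Differentiating $\Phi(w+\tau v)$ at $\tau=0+$ gives $\int\psi_v/\psi\,dH\le\langle w,v\rangle$ for $v\in\mathscr C$. If $d=1$ and $A_j=0$, then $\psi=O(|u-\mu_j|^4)$ near $\mu_j$, and $v=v_0$ makes the left side infinite. If $k=1$ and $e$ is a unit vector, take $v=\{e\cdot(x-\mu_1)\}^2-1$. Then $\psi_v=\{e\cdot(u-\mu_1)\}^2$ and $\langle w,v\rangle=e^{\mathsf T}A_1e$, which is therefore positive. □

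We shall use a familiar covering bound. Let $B=\{|x|\le3\sqrt{\log n}\}$, so that $F_0(B^c)=O(n^{-4})$. For each fixed $M$,

$$\{\lambda:|\gamma|\le2\}\text{ has an }n^{-M}\text{-net, in the supremum norm on }B,\text{ of size }\exp\{C(\log n)^{d+1}\}. \tag{2.5}$$

To see this, discard the $u$ beyond a large multiple of $\sqrt{\log n}$ and expand the exponential in $K$ for the others. Each $\lambda$ is then within $n^{-M-1}$ on $B$ of a polynomial of degree $O(\log n)$. These polynomials lie in a bounded subset of a space of dimension $O((\log n)^d)$. The same bound holds for any subclass, with the net chosen inside it.

**LEMMA 3.** *For every $\eta>0$ there is a bounded $v\in\mathscr C$, with $\|v-w\|<\eta$ and $\Phi(v)$ finite, such that with probability tending to one*

$$\Pi(d\gamma)\le\exp\{\eta\theta-n\|q-\varepsilon v\|^2/10\}\,Q_{\varepsilon\psi_v}(d\gamma)\quad\text{on }\{|\gamma|\le2\}. \tag{2.6}$$

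**PROOF.** We first bound the normalizing constant from below. Choose a regular $m$ with $J(m)<1+\Phi(w)+\eta/4$, and let $\gamma'$ have law $Q_V$ with $V=\varepsilon/m$. Its mean measure is $\varepsilon mH$. The vector $\int r_u\,d\gamma'$ has mean $\varepsilon y_m$ and total variance $n^{-1}\int\|r_u\|^2m^2dH=O(\varepsilon^2/\theta)$. The variable $n\int Vd\gamma'$ is gamma$(\theta)$. Hence the set $\mathscr E'$ on which

$$\Big\|\int r_u\,d\gamma'-\varepsilon y_m\Big\|\le\varepsilon\theta^{-1/4},\quad \int\|K_u/f_0\|\,d\gamma'\le C\varepsilon,\quad n\int Vd\gamma'\ge\theta-\theta^{3/4}$$

has $Q_V$ probability at least $1/2$.

For $\gamma'\in\mathscr E'$, the projection of $\int(K_u/f_0)\,d\gamma'$ on $T$ is $\sum_j(a_jK_{\mu_j}+b_j\cdot\nabla_uK_{\mu_j})/f_0$, with coefficients of order $\varepsilon$. Let $\mathscr E$ consist of the measures $\gamma'+\sum_js_j\delta_{z_j}$, where $\gamma'\in\mathscr E'$ and $(s_j,z_j)$ is within $1/n$ of $(p_j-a_j,\mu_j-b_j/p_j)$. This decomposition is unique, since $|\gamma'|\le C\varepsilon$. By (2.3) and (2.2),

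$$\mathscr M(\mathscr E)\ge n^{-C}\mathscr M(\mathscr E')\ge\exp\Big\{\theta\Big(1-\log\varepsilon+\int\log m\,dH-o(1)\Big)\Big\}.$$

On $\mathscr E$ we have $\|g-\varepsilon y_m\|=o(\varepsilon)$. The $k$ added atoms alone give $\log(1+g)\ge-C\varepsilon(1+|x|)$. Therefore

$$g-\log(1+g)\le g^2/2+C\varepsilon^3(1+|x|)^3,\qquad \|\log(1+g)\|\le C\varepsilon .$$

Since $F_0g=|\gamma|-1$, the sampling mean of $\ell(\gamma)$ is at least $-\theta\|y_m\|^2/2-o(\theta)$, and its variance is $O(\theta)$. The same bounds hold for the $\mathscr M$-average of $\ell$ over $\mathscr E$. By the inequalities of Jensen and Chebyshev, with probability tending to one,

$$\int e^\ell d\mathscr M\ge\exp\{-\theta(\log\varepsilon+\Phi(w)+\eta/3)\}. \tag{2.7}$$

We turn to the upper bound. Fix a small $\tau>0$ and use (2.5) with $M=1/\tau$. For a member $\lambda'$ of the net put $\lambda^+=(\lambda'+n^{-M})1_B$. Markov's inequality shows that, with probability tending to one, every member satisfies

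$$\tau nF_n\log(\lambda^+/f_0)\le n\{F_0(\lambda^+/f_0)^\tau-1\}+C(\log n)^{d+1}.$$

We may also suppose that the sample lies in $B$. Each $\lambda$ satisfies $\lambda\le\lambda^+\le\lambda+2n^{-M}$ on $B$ for some member. Thus, uniformly for $|\gamma|\le2$,

$$\ell(\gamma)\le-nF_0R_\tau(g)+o(\theta),\qquad R_\tau(g)=g-\{(1+g)^\tau-1\}/\tau .$$

For all $g\ge-1$ and all $z$ small enough in terms of $\tau$,

$$R_\tau(g)\ge zg+(q-z)^2/10-(\tfrac12+C\tau)z^2,$$

where $C$ is absolute. When $|g|\le\tau$, this follows from $R_\tau(g)=g^2(1+O(\tau))/2$ and $q=g(1+O(\tau))$. When $|g|>\tau$, it follows from $R_\tau\ge R_{1/2}=q^2/4$, since $1/|q|$ and $|g|/q^2$ are then bounded.

Take $v$ from Lemma 2(b), with $\eta/4$ in place of $\eta$, and put $z=\varepsilon v(x)$. Since $F_0(vg)=\int\psi_v\,d\gamma$,

$$\ell(\gamma)\le-n\varepsilon\int\psi_v\,d\gamma-n\|q-\varepsilon v\|^2/10+(\tfrac12+C\tau)\theta\|v\|^2+o(\theta).$$

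Choose $\tau$ with $C\tau\|v\|^2<\eta/4$, apply (2.2), and divide by (2.7). □

**THEOREM 1.** *Assume (2.1). For every $\delta>0$ there is $c>0$ such that $\Pi\{\|q-\varepsilon w\|>\delta\varepsilon\}\le e^{-c\theta}$ with probability tending to one. Moreover*

$$\int\big|\hat f-f_0-(\theta/n)^{1/2}wf_0\big|\,dx=o_P\big((\theta/n)^{1/2}\big).$$

**PROOF.** We have $\Pi\{|\gamma|>2\}\le e^{-cn}$, so the first assertion follows from (2.6) with $\eta$ small in terms of $\delta$. For the second, note that $\lambda-f_0=f_0(q+q^2/4)$ and $E^{\mathbf X}\lambda=(1+\varepsilon^2)\hat f$. By the Schwarz inequality, the exceptional set contributes $O(e^{-c\theta/2})=o(\varepsilon)$. □

**REMARK 2.1.** Formula (2.3) is the gamma process form of Lemma 1 of Lo (1984). Up to scale, $\mathscr M$ is the infinite dimensional Lebesgue measure of Tsilevich, Vershik and Yor (2001). The passage from prior mass to (2.7) follows Ghosal, Ghosh and van der Vaart (2000), and bounds of the type (2.5) go back to Ghosal and van der Vaart (2001). The purpose of Lemma 2 is to make the upper and lower bounds agree to within $\eta\theta$ in the exponent. This identifies the direction $w$ of the error as well as its size.

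## 3. The choice of θ, the sizes of the cells and an example.

In this section we assume that

$$A_1,\dots,A_k\text{ are nonsingular.} \tag{3.1}$$

They are then positive definite. By Lemma 2(c), (3.1) is automatic if $d=1$ or $k=1$. Define

$$c_j=2\pi h(\mu_j)(\det A_j)^{-1/2}.$$

Let $L=\min(\varepsilon^{-1/2},\log n)$ and $a=L/(n\varepsilon)$. For a fixed component $j$ put

$$b_n=\theta h(\mu_j)\Big(\frac{2\pi}{n\varepsilon}\Big)^{d/2}(\det A_j)^{-1/2},\qquad \beta_n=b_n\int_a^1s^{-d/2}ds .$$

The next lemma removes the data and the locations from (2.4).

**LEMMA 4.** *There are balls $B_1,\dots,B_k$, centered at the $\mu_j$ and of radius $\varrho_n\to0$, with the following properties. In probability, $|\gamma|\to1$, $\gamma(B_j)\to p_j$, and the atoms of size at most $a$ have total mass tending to zero. If $\sigma_1>\sigma_2>\cdots$ are the sizes of the atoms in $B_j$, then*

$$\begin{aligned}&E\sum_{i\ne l}\sigma_i\sigma_l\Psi(\sigma_i,\sigma_l)1\{\sigma_i,\sigma_l>a\}\\&\quad=b_nE\sum_{i:\sigma_i>2a}\sigma_i\int_a^{\sigma_i-a}\Psi(s,\sigma_i-s)\Big\{\frac{\sigma_i}{s(\sigma_i-s)}\Big\}^{d/2}ds+o(1+\beta_n)\end{aligned}\tag{3.2}$$

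*uniformly in $0\le\Psi\le1$. Here $\Psi$ may also depend on the sizes of the remaining atoms in each ball, that is, those other than $i,l$ on the left and other than $i$ on the right.*

**PROOF.** We first draw two more consequences from (2.6). Let $M_a$ be the total mass of the atoms of size at most $a$. Under any $Q_V$, the mean of $e^{M_a/a}$ is at most

$$\exp\Big\{\theta\int_0^a(e^{s/a}-1)s^{-1}ds\Big\}\le e^{2\theta}.$$

So $Q_V\{M_a>3\theta a\}\le e^{-\theta}$. Since $\theta a=L\varepsilon\to0$, (2.6) gives $M_a\to0$ in probability.

Next, by (3.1), the function $v$ of Lemma 3 satisfies $\psi_v(u)\ge c|u-\mu_j|^2$ on a neighborhood $U_j$ of $\mu_j$. Neither $c$ nor $U_j$ depends on $\eta$ once $\eta$ is small. Under $Q_{\varepsilon\psi_v}$, the numbers $n\varepsilon\psi_v(u)s$ form a Poisson process with intensity $\theta x^{-1}e^{-x}dx$. The chance that some atom in $U_j$ has $s|u-\mu_j|^2>\delta\varepsilon$ is thus at most $\theta e^{-c\delta\theta}$. Take $\eta<c\delta$ in (2.6). Together with Theorem 1, this yields a sequence $\delta_n\to0$ such that, with probability tending to one,

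$$\|q-\varepsilon w\|\le\delta_n\varepsilon,\qquad s|u-\mu_j|^2\le\delta_n\varepsilon\ \text{ for all atoms in }U_j. \tag{3.3}$$

Let $\mathscr G$ be the set of $\gamma$ with $\|q-\varepsilon w\|\le\delta_n^{1/2}\varepsilon$. Along any sequence of members of these sets, $\lambda\to f_0$ in $L^1$. Taking Fourier transforms shows that $\gamma\to\sum p_j\delta_{\mu_j}$ weakly. Choose $\varrho_n\to0$ so slowly that $L\varrho_n^2\to\infty$ and that, uniformly on $\mathscr G$, both $B_j$ and the concentric ball $B_j'$ of half the radius have mass $p_j+o(1)$. This proves the first assertions.

Write $\Gamma(x)$ for any envelope of the form $Ce^{C|x|}$. For large $n$ we have $f_0/\lambda\le\Gamma$ on $\mathscr G$. For bounded $u$, the derivatives of $K_u$ in $u$ up to order three are bounded by $\Gamma f_0$. Put $D(u)=F_n(K_u/\lambda)$. We claim that, on a set of samples of probability tending to one,

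$$\nabla^2D(u)=-\varepsilon\{A_j+o(1)\}\quad\text{uniformly for }u\in B_j,\ \gamma\in\mathscr G. \tag{3.4}$$

To prove this, note that $f_0/\lambda=(1+q/2)^{-2}$ differs from $1-q$ by at most $\Gamma|q|^{3/2}$. Since $\int\nabla^2K_u\,dx=0$, Hölder's inequality gives

$$F_0(\nabla^2K_u/\lambda)=-\nabla^2\psi_q(u)+O(\|q\|^{3/2})=-\varepsilon\{A_j+o(1)\}.$$

The entries of $1_B\nabla^2K_u/\lambda$ have bounded variances and are bounded by $n^{o(1)}$. Since $\lambda\ge n^{-C}$ on $B$, (2.5) and a grid in $u$ give a $1/n$-net for them of size $\exp\{C(\log n)^{d+1}\}$. The complement of $B$ contributes $O(1/n)$. By Bernstein's inequality, $F_n-F_0$ is therefore uniformly $O(\{(\log n)^{d+1}/n\}^{1/2})=o(\varepsilon)$ on these functions. This proves (3.4). We may also suppose that $F_n\Gamma^2\le C$ and $\max_i\Gamma(X_i)=n^{o(1)}$.

Consider now a split as in Lemma 1, with $u,u'\in B_j$ and $s,s'>a$. Put $\nu=ss'/S$, so that $\nu\ge a/2$. The change in $\lambda$ is $\Delta=sK_u+s'K_{u'}-SK_z$. Its Taylor terms of orders zero and one cancel, so

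$$|\Delta|\le\nu|y|^2\Gamma f_0. \tag{3.5}$$

For $\gamma\in\mathscr G$, (3.4) gives

$$\begin{aligned}\ell(\gamma^*)-\ell(\gamma)=nF_n\log(1+\Delta/\lambda)&\le n\{sD(u)+s'D(u')-SD(z)\}\\&=-\tfrac12n\varepsilon\nu\,y^{\mathsf T}A_jy\,\{1+o(1)\}.\end{aligned}$$

If $n\varepsilon\nu|y|^2\le M$ for a fixed $M$, the inequality is an equality up to $o(1)$. Indeed, (3.5) then gives $\max_i|\Delta/\lambda|(X_i)=o(1)$ and $nF_n(\Delta/\lambda)^2=O(1/\theta)$. Such $y$ also satisfy $|y|^2\le2M/L=o(\varrho_n^2)$, so both new atoms lie in $B_j$ when $z\in B_j'$.

Integrate over the $y$ for which $u,u'\in B_j$, and let $M\to\infty$. Uniformly for $z\in B_j'$,

$$\theta\int\frac{h(u)h(u')}{h(z)}e^{\ell(\gamma^*)-\ell(\gamma)}dy=\{1+o(1)\}\,b_n\nu^{-d/2}. \tag{3.6}$$

The right side is still an upper bound for $z\in B_j\setminus B_j'$, and the integral vanishes for $z\notin B_j$.

Apply (2.4) with $F$ equal to $\Psi$ times the indicator that $s,s'>a$, that $u,u'\in B_j$, and that the merged measure belongs to $\mathscr G$. On the left, the last restriction is vacuous under (3.3) for large $n$. Indeed,

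$$\nu|y|^2\le s|u-\mu_j|^2+s'|u'-\mu_j|^2\le2\delta_n\varepsilon,$$

so by (3.5) merging moves $q$ by $O(\delta_n\varepsilon)$ in norm. On the right, use (3.6) and $\gamma(B_j\setminus B_j')=o(1)$.

Finally, the random quantities on the two sides of (3.2) are at most $C(1+\beta_n)(1+|\gamma|^2)$, and $|\gamma|$ has bounded moments. The exceptional events therefore contribute $o(1+\beta_n)$. □

Draw $\mathbf P$ from $W$, and let $\mathbf e_n$ be the sequence of relative cell sizes $e_i/n$ in decreasing order, followed by zeros. Convergence below is coordinatewise, in distribution under the joint law of the sample and $\mathbf P$. Each limit is likewise arranged in decreasing order and completed by zeros when necessary.

**THEOREM 2.** *Assume (2.1). If $d\ge2$ and $k\ge2$, assume also (3.1).*

(i) *Let $d=1$ and $\theta/n^{1/3}\to t\in[0,\infty]$. Then $\mathbf e_n$ converges to $(p_1,\dots,p_k)$ if $t=0$, and to zero if $t=\infty$. Otherwise it converges to the collection of differences $x_{j,m-1}-x_{j,m}$, $j\le k$, $m\ge1$, where*

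$$x_{j,m}=\Big(\frac1{p_j}+\frac{Z_{j1}^2+\dots+Z_{jm}^2}{c_j^2\,t^{3/2}}\Big)^{-1}$$

*and the $Z_{jm}$ are independent standard normal variables.*

(ii) *Let $d=2$ and $\theta(\log n)^2/n\to t\in[0,\infty]$. Then $\mathbf e_n$ converges to the collection of numbers $(p_j-c_j\sqrt t)_+$, $j\le k$.*

(iii) *Let $d\ge3$. Then $\mathbf e_n$ converges to $(p_1,\dots,p_k)$.*

**PROOF.** By Theorem 1 and Lemma 2 of Lo (1984), the posterior of $G$ is a mixture of Dirichlet laws with indices $\alpha+\sum_ie_i\delta_{z_i}$, in which the partition has law $W$. We may therefore write $\gamma=\sum_i\xi_i\delta_{z_i}+\gamma'$, where, given $\mathbf P$, the $n\xi_i$ are independent gamma$(e_i)$ variables and $\gamma'$ has law $Q_1$. We have

$$E\sum_i(\xi_i-e_i/n)^2=1/n,\qquad E|\gamma'|=\theta/n.$$

So it suffices to find the joint limit of the $k$ sequences $\sigma$ of Lemma 4. Fix $j$ and write $p=p_j$.

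For $d=1$ we have $b_n\to b=c_jt^{3/4}/\sqrt{2\pi}$ and $\beta_n\to2b$. For $d=2$ we have $b_n=c_j\varepsilon$ and $\beta_n=c_j\varepsilon\log(1/a)\to c_j\sqrt t$. For $d\ge3$ we have $\beta_n\le C\varepsilon L^{1-d/2}\to0$.

*The extreme cases.* Take $\Psi=1$ in (3.2). If $\beta_n\to0$, we get $\sum\sigma_i^2\to p^2$. Since $\sum\sigma_i\to p$, it follows that $\sigma_1\to p$. If $\beta_n\to\infty$, then $d\le2$, and the main term on the right of (3.2) is at least $c_\delta\beta_n\Pr(\sigma_1>\delta)$ for some $c_\delta>0$. The left side is bounded, so $\sigma_1\to0$. It remains to treat $d\le2$ and $0<t<\infty$.

*The plane.* Put $\beta=c_j\sqrt t$, and pass to a subsequence along which $\sigma_1$ has a limit $Y$ in distribution. With $\Psi=1\{s,s'>\delta\}$, the right side of (3.2) is $O(b_n)+o(1)$. Hence $\sigma_2\to0$.

Next take $\Psi=1\{s\le\delta\}F(s')$, where $F$ is continuous with compact support in $(\delta,\infty)$. The measure $b_n\,ds/s$ on $(a,\delta]$ converges weakly to a mass $\beta$ at zero. Thus (3.2) becomes

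$$E\{YF(Y)(p-Y)\}=\beta E\{YF(Y)\}.$$

Since $\delta$ and $F$ are arbitrary, $Y\in\{0,p-\beta\}$ almost surely. This settles the case $\beta\ge p$.

If $\beta<p$, we must exclude $Y=0$. Fix $0<c<p-\beta$ and a small $\delta$. Let $\Psi$ be the indicator of the following three conditions: $s<s'\le\delta$; all remaining atoms in $B_j$ have size at most $\delta$; and those among them larger than $s'$ have total mass at most $c$.

On the left of (3.2), suppose that $\sigma_1\le\delta$. The indices $l$ with $\sigma_1+\dots+\sigma_{l-1}\le c$ carry mass at least $c$. For each of them, the atoms with sizes in $(a,\sigma_l)$ carry mass at least $p-c-\delta-o_P(1)$.

On the right, the $i$th term vanishes unless $\sigma_1\le2\delta$ and $\sigma_1+\dots+\sigma_{i-1}\le c$. These indices carry mass at most $c+2\delta$. For each of them, $b_n$ times the integral over $a<s<\sigma_i/2$ is at most $\beta_n$. Hence

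$$c(p-c-\delta)\Pr(Y=0)\le\beta(c+2\delta)\Pr(Y\le2\delta).$$

Letting $\delta\downarrow0$ gives $\Pr(Y=0)=0$, which proves (ii).

*The line.* Take $\Psi=1\{s\le\delta\}$. If $M$ is the mass of the atoms in $B_j$ with sizes in $(a,\delta]$, then (3.2) gives $\limsup E(M^2-\delta M)\le C\sqrt\delta$. Thus the sequences $\sigma$ are tight in $\ell^1$, and every limit has sum $p$. Pass to a subsequence along which all $k$ sequences converge jointly, and let $\sigma$ now denote the $j$th limit.

Put $\omega(s)=bs^{-3/2}$. Apply (3.2) to continuous test functions that vanish when $s$ or $s'$ is small, after dividing them by $ss'$. In the limit,

$$E\sum_{i\ne l}\Psi(\sigma_i,\sigma_l)=E\sum_i\int_0^{\sigma_i}\Psi(s,\sigma_i-s)\frac{\omega(s)\omega(\sigma_i-s)}{\omega(\sigma_i)}\,ds, \tag{3.7}$$

with sums over the positive entries. This is an identity between measures, so it extends to all $\Psi\ge0$, still allowed to depend on the remaining entries.

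Define a finite measure on $[0,p)$ by

$$\Lambda(dx)=E\sum_i\omega(\sigma_i)^{-1}1\{p-\sigma_i\in dx\}.$$

Applying (3.7) $m-1$ times gives, for a sum over distinct indices,

$$E\sum F(\sigma_{i_1},\dots,\sigma_{i_m})=\int\Lambda(dx)\int_{s_1+\dots+s_m=p-x}F(s_1,\dots,s_m)\prod_{i=1}^m\omega(s_i)\,ds_1\cdots ds_{m-1}. \tag{3.8}$$

Now $\sum_{i\ne l}\sigma_i=p-\sigma_l$ for each $l$. The case $m=2$ therefore yields

$$x\Lambda(dx)=(bs^{-1/2}*\Lambda)(x)\,dx\quad\text{on }[0,p).$$

The same equation holds on $[0,\infty)$ for the stable density

$$\zeta(x)=bx^{-3/2}e^{-\kappa^2/(2x)},\qquad \kappa=\sqrt{2\pi}\,b=c_jt^{3/4},$$

whose Laplace transform is $\tilde\zeta(z)=e^{-\kappa\sqrt{2z}}$.

Taking Laplace transforms in the equation for $\Lambda$ gives $-\tilde\Lambda'=b\sqrt{\pi/z}\,\tilde\Lambda+O(e^{-pz})$ as $z\to\infty$. Hence $(\tilde\Lambda/\tilde\zeta)'=O(e^{-p'z})$ for every $p'<p$, and $\tilde\Lambda-C\tilde\zeta=O(e^{-p'z})$ for a constant $C$. A finite signed measure on $[0,\infty)$ with such a transform vanishes on $[0,p')$. So $\Lambda=C\zeta\,dx$ on $[0,p)$, and $E\sum\sigma_i=p$ forces $C=1/\zeta(p)$.

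Remove the entries of $\sigma$ one at a time, each with probability proportional to its size. Let $x_m$ be the mass left after $m$ removals. By (3.8), $x_0=p,x_1,\dots$ is a Markov chain with transition density

$$\frac{b(x-x')^{-1/2}\zeta(x')}{x\,\zeta(x)},\qquad 0<x'<x .$$

The substitution $1/x'=1/x+z/\kappa^2$ turns this into $(2\pi z)^{-1/2}e^{-z/2}$, the density of $Z^2$. This is the law stated in (i).

Finally, insert in (3.7) and in $\Lambda$ a bounded nonnegative function of the other $k-1$ sequences. The argument is unchanged, except that $C$ is multiplied by the mean of that function. The $k$ limits are therefore independent. □

The range in (iii) cannot be extended beyond order $n$.

**THEOREM 3.** *If $\theta/n\to\infty$, then $\mathbf e_n\to0$ in every dimension. Condition (3.1) is not needed.*

**PROOF.** Under the prior, $m$ given observations share a cell with probability $\prod_{i<m}i/(\theta+i)\le(n/\theta)^{m-1}$. The likelihood of any partition is at most one. By Jensen's inequality, the marginal likelihood is at least $\exp\{\sum_i\int\log K(X_i,u)H(du)\}$, which exceeds $e^{-Cn}$ with probability tending to one. On that event,

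$$W\{\max_ie_i\ge\delta n\}\le2^ne^{Cn}(n/\theta)^{\delta n-1}\to0.\qquad\square$$

As an example, take the first model in Figure 1 of Lo (1984), in which the sample, the kernel and $H$ are all standard normal on the line. Expanding $w$ in Hermite polynomials shows that $\psi(u)=\sum_{m\ge2}a_mu^m/m!$ is the nonnegative series that maximizes

$$\int\log\psi\,dH-\tfrac12\sum_{m\ge2}a_m^2/m!.$$

Then $c_1^2=2\pi/a_2$. By exchangeability, the cell containing $X_1$ is chosen in proportion to its size. If $\theta\sim tn^{1/3}$, its relative size therefore converges in distribution to

$$\frac{Z^2}{Z^2+2\pi t^{3/2}/a_2}.$$

The choice $\theta=\sqrt n$ gives the minimax rule in the histogram model (Steinhaus, 1957). For a standard normal sample and normal kernels, it leaves no cell of order $n$ on the line. In every higher dimension it leaves all but $o_P(n)$ observations in one cell.

**REMARK 3.1.** For fixed $\theta$, Miller and Harrison (2013) showed that the number of cells is inconsistent for $k$, and Ascolani (2026) studied the posterior weights of the superfluous components near the scale $n^{-1/2}$. Ohn and Lin (2023) let $\theta$ decrease with $n$, while Ascolani, Lijoi, Rebaudo and Zanella (2023) gave it a prior. The nearest statistical precedent for the role of dimension is Rousseau and Mengersen (2011). In their overfitted finite mixtures, the extra components are emptied or duplicated according as the Dirichlet parameters lie below or above $d/2$.

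The factor $(e_i-1)!$ counts cycles, so $W$ is the law of the cycles of a weighted random permutation. Theorem 2 parallels the behavior of the spatial random permutations that describe the ideal Bose gas. See Betz and Ueltschi (2009) and especially Elboim and Peled (2019), who found different critical regimes in dimensions one, two and higher. Their cycle weights are prescribed. Here the weights depend on the sample, and the curvature (3.4) that holds a cell together is produced by the prior's own bias $(\theta/n)^{1/2}w$. This accounts for the orders $n^{1/3}$ and $n/(\log n)^2$.

The stable bridge in (i) and its representation by sums of squared normals are known from the additive coalescent of Aldous and Pitman (1998). Identity (3.7) is a detailed balance condition of the kind studied by Durrett, Granovsky and Gueron (1999).

## 4. Concluding remarks.

Throughout the range (2.1), the Bayes estimator is consistent and has the single expansion of Theorem 1. The breakup of the cells thus occurs while the density is still well estimated. On the line, at the critical order, the $L^1$ error is of order $n^{-1/3}$.

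Three matters are not settled here. (I) We do not know whether (3.1) can fail when $d\ge2$ and $k\ge2$. (II) Masses exactly of order $n$ fall between Theorems 2 and 3, so for $d\ge3$ we have the order of the transition but not its profile. (III) Lemma 1 holds for any kernel, which suggests that the relevant dimension is that of the parameter $u$. If so, the location and scale mixtures on the line in Lo (1984) would behave as in Theorem 2(ii). We have not proved this.
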